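\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{problem}{Problem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\es}{\mathrm{es}}
\newcommand{\di}{\mathrm{di}}

\title{\LARGE \bf Attitude stabilization via sampled-data IDA-PBC:\\ a short proof by time reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short self-contained proof of the theorem of Mattioni, Moreschini, Monaco and Normand-Cyrot on digital attitude stabilization by interconnection and damping assignment passivity-based control (IDA-PBC). Under constant torque, a body at rest in the middle of a sampling interval retraces its path. This fact solves four of the seven discrete matching equations. The other three, like the damping equality, form a near-identity system in $\R^3$. For sufficiently small sampling periods we obtain losslessness, a unique series solution of the damping equality, and local exponential stability on the unit-quaternion state space. The bound on the period is uniform on compact sets of states. The matching equation has many solutions, and the proof covers all those that are analytic in the period and the state and extend the continuous-time design.
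\end{abstract}

\section{Introduction}

The orientation of a fully actuated rigid body can be stabilized in continuous time by proportional-derivative feedback on the error quaternion, as an energy balance shows \cite{wen,liz}. A digital controller holds the torque constant between samples, which upsets this balance. The discrete-time version \cite{cdc,lcss} of IDA-PBC \cite{ortega} restores it by assigning a discrete port-controlled Hamiltonian (pcH) form to the exact sampled model; see \cite{tac} for such forms and \cite{ebpbc,borja} for related designs.

This program was applied to attitude control in \cite{src}. The main result, \cite[Th.~4.1]{src}, states that energy shaping makes the sampled dynamics lossless, that the damping equality has a unique series solution, and that the resulting feedback is locally asymptotically stabilizing. The proof first treats a matching equation by a rank argument in 31 unknowns, away from the target state. Convergence is then derived from the invariance principle and average passivity \cite{avg}. The admissible sampling period depends on the state, and a uniform bound is left open in \cite[Rem.~4.2]{src}. The general passivation theorem \cite[Th.~3.1]{pass} does not apply, since it requires the passive output to be nonzero away from the target. Here that output is the angular velocity. The design in \cite{kot} is closer to ours in form, but uses the implicit midpoint approximation of the plant.

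We prove the theorem, together with the existence of the energy-shaping feedback, from three standard facts: analytic dependence of flows on their data, the analytic implicit function theorem, and stability by linearization. Time reversal reduces the matching equation to three equations in the torque, with identity Jacobian at every state. The uniform bound on the period follows at once. Stability then comes from one quadratic equation for the eigenvalues, without an invariance or detectability argument.

Reversibility is classical \cite{lamb}, but we know of no earlier use of it to solve the matching equation. The design and the proofs of items $(i)$ and $(ii)$ of Theorem~\ref{th} follow \cite{src}. Splitting the matching equation into unactuated and actuated rows is customary \cite{ortega}, \cite[Sec.~IV-B]{src}. The persistence of exponential stability under fast sampling is also a familiar idea \cite{prosk}.

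Two points of \cite{src} need correction. Its continuous-time formulas mix two normalizations of the model, and we cover both (Remark~\ref{rk:norm}). The uniqueness asserted in its auxiliary Proposition~4.1 is false (Remark~\ref{rk:nonu}), so we prove the theorem for any analytic choice of energy shaping. A separate complement extends asymptotic stability to choices that are only bounded.

Sections~\ref{sec:ct} and \ref{sec:sd} set up the continuous-time and sampled-data problems. Section~\ref{sec:main} contains the proof and its complements, and Section~\ref{sec:end} concludes.

\subsubsection*{Notations}
We write $S(a)b=a\times b$ for $a,b\in\R^3$, and $\succ0$ for symmetric positive definite. The discrete gradient of a quadratic function $V$ is $\bar\nabla V|_a^b=\nabla V(\frac{a+b}{2})$, so that $V(b)-V(a)=(b-a)^\top\bar\nabla V|_a^b$. An analytic map $\psi(y,w)$ with $\psi(y,\mathbf 0)=\mathbf 0$ factors as
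\begin{equation}\label{had}
\psi(y,w)=\Big(\int_0^1\partial_w\psi(y,sw)\,\mathrm ds\Big)w .
\end{equation}
A function of $(\delta,x)$ is called \emph{regular} on an open set $\mathcal O$ if it is real analytic on a neighborhood of $\{0\}\times\mathcal O$. Identities between regular functions are meant on such a neighborhood. Let $K\subset\mathcal O$ be compact. Covering $\{0\}\times K$ by finitely many polydiscs of convergence gives $T^\star>0$ such that the function is the sum of its Taylor series in $\delta$, uniformly for $|\delta|\le T^\star$ and $x\in K$.

\section{Attitude dynamics and the continuous-time design}\label{sec:ct}

Let $\varepsilon=\col\{\varepsilon_0,\varepsilon_r\}\in\R^3\times\R$ be the error quaternion, $\omega\in\R^3$ the angular velocity, $u\in\R^3$ the torque and $M\succ0$ the inertia matrix. The model \cite[eq.~(3)]{src}, in which $M\dot\omega=S(\omega)M\omega+u$, can be written as
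\begin{equation}\label{plant}
\dot\varepsilon=\Omega(\omega)\varepsilon,\qquad
\dot\omega=\Sigma(\omega)M\omega+M^{-1}u
\end{equation}
with
\[
\Omega(\omega)=\frac12\begin{pmatrix}S(\omega)&\omega\\-\omega^\top&0\end{pmatrix},\quad
\Sigma(\omega)=-M^{-1}S(M\omega)M^{-1}.
\]
Both matrices are skew-symmetric and linear in $\omega$. We use no other property of $\Sigma$.

Set $\zeta=\col\{\varepsilon,\omega\}\in\R^7$. The target is $\zeta^\star=\col\{\varepsilon^\star,\mathbf 0\}$ with $\varepsilon^\star=\col\{\mathbf 0,1\}$. Since $|\varepsilon|$ is conserved under any input, stability is understood within the physical state space $\mathcal X=\{\zeta:|\varepsilon|=1\}$. As in \cite[Sec.~II]{src}, it is local. The desired energy is
\[
H_d(\zeta)=\tfrac12|\varepsilon-\varepsilon^\star|^2+\tfrac12\omega^\top M\omega .
\]

Let $E=\col\{\frac12M^{-1},\mathbf 0\}\in\R^{4\times3}$ and $B=\col\{\mathbf 0,M^{-1}\}\in\R^{7\times3}$. Because $\Omega(\omega)\varepsilon^\star=EM\omega$, the dynamics \eqref{plant} reads
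\begin{gather}
\dot\zeta=J_d(\omega)\nabla H_d(\zeta)+B\big(u-u_\es(\varepsilon)\big),\label{ct}\\
J_d(\omega)=\begin{pmatrix}\Omega(\omega)&E\\-E^\top&\Sigma(\omega)\end{pmatrix},\qquad
u_\es(\varepsilon)=-\tfrac12\varepsilon_0 .\nonumber
\end{gather}
The passive output is $B^\top\nabla H_d=\omega$. The continuous-time controller is $u_\es+u_\di$, where $u_\di(\omega)=-\kappa_\di\omega$ and $\kappa_\di\succ0$.

\begin{remark}\label{rk:norm}
The law printed in \cite[eq.~(6)]{src} is $u_\es=-\frac12M^{-1}\varepsilon_0$. By \eqref{ct}, it does not conserve $H_d$ along \eqref{plant} unless $M=I$. This law and the printed $J_d$ belong to the model $\dot\omega=S(\omega)M\omega+u$, which is the one sampled in \cite[Sec.~III]{src}. That model is \eqref{plant} with $\Sigma=S$ and input $Mu$, and its damping gain $\kappa_\di$ becomes $M\kappa_\di M$ under this change of input. Our results therefore hold for it too, with leading terms $-\frac12M^{-1}\varepsilon_0$ and $-\kappa_\di M\omega$.
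\end{remark}

\section{The sampled-data problem}\label{sec:sd}

Let $\phi_t(\zeta,u)$ be the flow of \eqref{plant} for constant $u$. It is defined for all $t$, since $|\varepsilon|$ is constant and $\frac{\mathrm d}{\mathrm dt}(\omega^\top M\omega)=2\omega^\top u$. It is analytic in $(t,\zeta,u)$. For the sampling period $\delta$, the exact sampled model is
\[
\zeta^+(u)=\phi_\delta(\zeta,u)=\zeta+\delta F^\delta(\zeta,u).
\]
The map $F^\delta$ is analytic in $(\delta,\zeta,u)$, and $F^0$ is the right-hand side of \eqref{ct}. We denote the mean of two consecutive samples by
\[
\bar\zeta=\col\{\bar\varepsilon,\bar\omega\}=\tfrac12\big(\zeta+\zeta^+(u)\big).
\]
The design of \cite{src} consists of two problems.

\begin{problem}[energy shaping]
Find a feedback $u=u^\delta_\es(\zeta)$ and a skew-symmetric matrix $J^\delta_d(\zeta)$ that solve the discrete matching equation
\begin{equation}\label{dme}
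F^\delta(\zeta,u)=J^\delta_d(\zeta)\nabla H_d(\bar\zeta).
\end{equation}
\end{problem}

Given a solution, put $\zeta_1=\zeta^+(u^\delta_\es(\zeta))$ and $\zeta_2=\zeta^+(u^\delta_\es(\zeta)+v)$. The closed loop has the discrete pcH form
\begin{equation}\label{pch}
\zeta_2=\underbrace{\zeta+\delta J^\delta_d(\zeta)\bar\nabla H_d|_\zeta^{\zeta_1}}_{=\,\zeta_1}+\,\delta g^\delta_d(\zeta,v)v ,
\end{equation}
where $g^\delta_d(\zeta,v)=\int_0^1\partial_uF^\delta(\zeta,u^\delta_\es(\zeta)+sv)\,\mathrm ds$. Its conjugate output is
\begin{equation}\label{out}
Y^\delta_d(\zeta,v)=g^\delta_d(\zeta,v)^\top\bar\nabla H_d|_{\zeta_1}^{\zeta_2}.
\end{equation}
Only the product $g^\delta_dv$ is prescribed in \cite{src}. The proof of Theorem~\ref{th} works for any other regular factor with $g^0_d=B$.

\begin{problem}[damping injection]
Find a solution $v=u^\delta_\di(\zeta)$ of the damping equality
\begin{equation}\label{damp}
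v+\kappa_\di Y^\delta_d(\zeta,v)=\mathbf 0
\end{equation}
such that $u^\delta_\es+u^\delta_\di$ makes $\zeta^\star$ asymptotically stable.
\end{problem}

\section{Digital stabilization via time reversal}\label{sec:main}

\subsection{Main result}

Both problems are solved with the following form of the implicit function theorem.

\begin{lemma}\label{ift}
Let $G(\delta,x,w)\in\R^3$ be regular on $\mathcal O\times\R^3$, with $G(0,x,w)=w-w_0(x)$. Then $G=\mathbf 0$ has a solution $w^\delta(x)$ that is regular on $\mathcal O$, and $w^0=w_0$. For each $x$, it is the only power series in $\delta$ that solves the equation.
\end{lemma}
\begin{proof}
Since $\partial_wG=I$ at $\delta=0$, the analytic implicit function theorem \cite{kp} gives an analytic solution near each point $(0,x)$. Any series solution has constant term $w_0(x)$, and the order $\delta^i$ of the equation expresses its $i$th coefficient through the earlier ones. This proves uniqueness, so the local solutions patch together.
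\end{proof}

\begin{proposition}\label{prop}
The matching equation \eqref{dme} has a solution $(J^\delta_d,u^\delta_\es)$ that is regular on $\R^7$, with $J^\delta_d$ skew-symmetric, $J^0_d=J_d$ and $u^0_\es=u_\es$.
\end{proposition}
\begin{proof}
Leave $u$ free and consider the residual
\[
\col\{r_1,r_2\}=F^\delta(\zeta,u)-J_d(\bar\omega)\nabla H_d(\bar\zeta)\in\R^4\times\R^3 .
\]
By \eqref{ct}, $r_1=\mathbf 0$ and $Mr_2=u-u_\es(\varepsilon)$ at $\delta=0$.

Let $m=\phi_{\delta/2}(\zeta,u)$ be the state at mid-period, and $\omega_m$ its angular velocity. As $\zeta=\phi_{-\delta/2}(m,u)$, we may use $(\delta,m,u)$ as analytic coordinates.

If $(\varepsilon(t),\omega(t))$ solves \eqref{plant} with constant $u$, so does $(\varepsilon(\delta-t),-\omega(\delta-t))$. When $\omega_m=\mathbf 0$, these solutions agree at $t=\delta/2$ and hence coincide. Then $\varepsilon(\delta)=\varepsilon(0)$ and $\bar\omega=\mathbf 0$, so the first four rows of both terms of the residual vanish. Thus $r_1$ and $\bar\omega$ are zero whenever $\omega_m=\mathbf 0$, and \eqref{had} gives
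\[
r_1=A_1\omega_m,\qquad \bar\omega=A_2\omega_m ,
\]
with analytic matrices such that $A_1=\mathbf 0$ and $A_2=I$ at $\delta=0$. Therefore $A=A_1(MA_2)^{-1}$ is regular, vanishes at $\delta=0$, and satisfies $r_1=AM\bar\omega$.

Now choose the skew-symmetric matrix
\begin{equation}\label{J}
J^\delta_d=J_d(\bar\omega)+\begin{pmatrix}\mathbf 0&A\\-A^\top&\mathbf 0\end{pmatrix}.
\end{equation}
Since $\nabla H_d(\bar\zeta)=\col\{\bar\varepsilon-\varepsilon^\star,M\bar\omega\}$, the first four rows of \eqref{dme} read $r_1=AM\bar\omega$, which holds for every $u$. The last three are equivalent to
\begin{equation}\label{three}
Mr_2+MA^\top(\bar\varepsilon-\varepsilon^\star)=\mathbf 0 .
\end{equation}
At $\delta=0$ the left-hand side is $u-u_\es(\varepsilon)$. Lemma~\ref{ift} gives $u=u^\delta_\es(\zeta)$, and substitution in \eqref{J} gives $J^\delta_d(\zeta)$.
\end{proof}

We can now prove \cite[Th.~4.1]{src}, with a bound on the period that does not depend on the current state.

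\begin{theorem}\label{th}
Let $(J^\delta_d,u^\delta_\es)$ be the solution given by Proposition~\ref{prop}, with $\mathcal O=\R^7$. More generally, let it be any solution of \eqref{dme} that is regular on an open set $\mathcal O\ni\zeta^\star$, with $J^\delta_d$ skew-symmetric and $u^0_\es=u_\es$. For every compact neighborhood $K\subset\mathcal O$ of $\zeta^\star$ there is $T^\star>0$ such that, for all $\delta\in\,]0,T^\star[$:
\begin{description}
\item[$(i)$] the dynamics \eqref{pch} is lossless with output \eqref{out} and storage $H_d$; that is, for all $\zeta\in K$ and $v\in\R^3$,
\[
\Delta H_d:=H_d(\zeta_2)-H_d(\zeta)=\delta v^\top Y^\delta_d(\zeta,v);
\]
\item[$(ii)$] the damping equality \eqref{damp} has a unique series solution
\[
u^\delta_\di(\zeta)=u_\di(\omega)+\sum_{i>0}\frac{\delta^i}{(i+1)!}u^i_\di(\zeta),
\]
and the series converges uniformly on $K$;
\item[$(iii)$] the feedback $u^\delta_\es+u^\delta_\di$ makes $\zeta^\star$ locally exponentially, hence asymptotically, stable in $\mathcal X$.
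\end{description}
\end{theorem}
\begin{proof}
$(i)$ By \eqref{pch} and skew-symmetry,
\begin{align*}
H_d(\zeta_1)-H_d(\zeta)&=\delta\big(\bar\nabla H_d|_\zeta^{\zeta_1}\big)^\top J^\delta_d\,\bar\nabla H_d|_\zeta^{\zeta_1}=0,\\
H_d(\zeta_2)-H_d(\zeta_1)&=\delta(g^\delta_dv)^\top\bar\nabla H_d|_{\zeta_1}^{\zeta_2}=\delta v^\top Y^\delta_d .
\end{align*}
Adding the two lines gives the claim.

$(ii)$ The output is regular and $Y^0_d=B^\top\nabla H_d=\omega$. Hence the left-hand side of \eqref{damp} equals $v-u_\di(\omega)$ at $\delta=0$, and Lemma~\ref{ift} applies.

$(iii)$ By $(i)$ and \eqref{damp}, $\Delta H_d=-\delta v^\top\kappa_\di^{-1}v\le0$ in closed loop. As $\zeta^\star$ is the only point with $H_d\le0$, it is a fixed point. In the chart $x=\col\{\varepsilon_0,\omega\}$ of $\mathcal X$ around $\zeta^\star$, the closed loop is $x^+=x+\delta\Phi^\delta(x)$. Here $\Phi^\delta$ is regular and $\Phi^0$ is the continuous-time closed loop, whose linearization is
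\[
\dot\varepsilon_0=\tfrac12\omega,\qquad M\dot\omega=-\tfrac12\varepsilon_0-\kappa_\di\omega .
\]
An eigenvector for an eigenvalue $\lambda$ has the form $\col\{a,2\lambda a\}$, with $a\ne\mathbf 0$ and $(4\lambda^2M+4\lambda\kappa_\di+I)a=\mathbf 0$. Multiplying by the conjugate transpose of $a$ gives a quadratic equation for $\lambda$ with positive coefficients, so $\mathrm{Re}\,\lambda<0$.

By continuity, for small $\delta$ the eigenvalues $\lambda$ of $\partial_x\Phi^\delta(\mathbf 0)$ stay in a compact subset of the open left half-plane. Thus, for small $\delta>0$,
\[
|1+\delta\lambda|^2=1+\delta\big(2\,\mathrm{Re}\,\lambda+\delta|\lambda|^2\big)<1 .
\]
The Jacobian of the closed-loop map at its fixed point has spectral radius less than one, which implies local exponential stability.
\end{proof}

This completes the proof of the main result. Nothing below is needed for it.

\begin{remark}
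Some structure such as reversibility is needed because \eqref{dme} is degenerate at rest. At $\delta=0$, its derivative with respect to $u$ and a skew-symmetric matrix has rank less than seven whenever $\omega=\mathbf 0$. Indeed, the range is then orthogonal to $\nabla H_d$, and at $\zeta^\star$ it is the range of $B$. The full rank found in \cite{src} for $\zeta\neq\zeta^\star$ is computed with all 49 matrix entries free.
\end{remark}

\subsection{Other solutions of the matching equation}

\begin{remark}\label{rk:nonu}
Take any $b\in\R^3$ and put $\delta S(b)$ in the lower right zero block of \eqref{J}. This adds $-\delta MS(b)M\bar\omega$ to \eqref{three}, and Lemma~\ref{ift} still applies. The result is another regular solution with the same value at $\delta=0$, whose feedback differs from ours by $\delta MS(b)M\omega+O(\delta^2)$. So neither $J^\delta_d$ nor $u^\delta_\es$ is unique.
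\end{remark}

One might therefore select solutions $\hat u(\zeta)$ of \eqref{dme} state by state, with no regularity in $\zeta$. Item $(i)$ remains true, with the same proof. For $(ii)$, treat the value $u$ of the energy-shaping feedback as a parameter in \eqref{out}. Lemma~\ref{ift} gives a regular solution $v^\delta(\zeta,u)$ of \eqref{damp}. At any state where $\hat u$ is a convergent series in $\delta$, the unique series solution is $v^\delta(\zeta,\hat u)$. For asymptotic stability, boundedness is enough.

\begin{proposition}
Fix $R>\frac12$. For all sufficiently small $\delta>0$ the following holds. Let $\hat u$ be defined near $\zeta^\star$ in $\mathcal X$, satisfy $|\hat u|\le R$, and solve \eqref{dme} with some skew-symmetric matrix. Then $\hat u(\zeta)+v^\delta(\zeta,\hat u(\zeta))$ makes $\zeta^\star$ locally asymptotically stable in $\mathcal X$.
\end{proposition}
\begin{proof}
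Let $h(\zeta,u)=(H_d(\zeta^+(u))-H_d(\zeta))/\delta$. By \eqref{ct},
\[
h=\int_0^1\omega(s\delta)^\top\big(u+\tfrac12\varepsilon_0(s\delta)\big)\,\mathrm ds ,
\]
so $\nabla^2_uh=\delta M^{-1}+O(\delta^2)$ on compact sets. Take $\delta$ so small that, on $\mathcal X\cap\{H_d\le1\}$, the function $h$ is strictly convex in $|u|\le R$ and the feedback of Proposition~\ref{prop} satisfies $|u^\delta_\es|\le R$. We also require that Theorem~\ref{th} applies to this feedback and that $v^\delta$ is defined on these sets. Note that $\nabla_uh$ is the output \eqref{out} at $v=\mathbf 0$.

Consider a trajectory $\zeta_k$ with inputs $\hat u_k+v_k$. The identity $\Delta H_d=-\delta v_k^\top\kappa_\di^{-1}v_k$ gives stability and $v_k\to\mathbf 0$. Hence, for $\zeta_0$ near $\zeta^\star$, the trajectory stays in a compact subset of the basin of the regular closed loop.

At a limit point $(\zeta,u)$ of $(\zeta_k,\hat u_k)$ we have $h=0$ and $v^\delta(\zeta,u)=\mathbf 0$, so $\nabla_uh=\mathbf 0$. By strict convexity, $u$ is the only zero of $h(\zeta,\cdot)$ in the ball. Thus $u=u^\delta_\es(\zeta)$ and $u^\delta_\di(\zeta)=\mathbf 0$. The regular closed loop therefore sends $\zeta$ to $\zeta^+(u)$, which is again a limit point of $\zeta_k$. Since $H_d$ is constant on the limit set, Theorem~\ref{th}$(iii)$ forces that set to be $\{\zeta^\star\}$.
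\end{proof}

\subsection{Approximate controllers}

In the coordinates $(\delta,m,u)$, both $F^\delta$ and $\bar\zeta$ are even in $\delta$. So are $r_1$, $r_2$ and $A$. It follows from \eqref{J} and \eqref{three} that
\[
J^\delta_d=J_d(\bar\omega)+O(\delta^2),\qquad u^\delta_\es=u_\es(\bar\varepsilon)+O(\delta^2).
\]
Our feedback is thus an exact counterpart of the midpoint design of \cite{kot}. Explicitly,
\[
u^\delta_\es(\zeta)=-\tfrac12\varepsilon_0-\tfrac{\delta}{8}\big(S(\omega)\varepsilon_0+\varepsilon_r\omega\big)+O(\delta^2),
\]
in agreement with the first correction in \cite[Sec.~IV-B]{src}, up to the normalization of Remark~\ref{rk:norm}.

Both $u=\mathbf 0$ and $u=(u^\delta_\es+u^\delta_\di)(\zeta^\star)$ solve the last three rows of $F^\delta(\zeta^\star,u)=\mathbf 0$. Multiplied by $M$, these rows reduce to $u=\mathbf 0$ at $\delta=0$, so the two solutions coincide by Lemma~\ref{ift}. Every truncation of the series for $u^\delta_\es+u^\delta_\di$ therefore keeps $\zeta^\star$ fixed. By the linearization argument of $(iii)$, it is locally exponentially stabilizing for small $\delta>0$.

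\section{Conclusions and perspectives}\label{sec:end}

Time reversal turns the discrete matching equation for a rigid body into a near-identity system in three unknowns. This gives a short proof of the stabilization theorem of \cite{src}, with one bound on the sampling period for each compact set of states. The stability result is local and does not address unwinding. Explicit estimates of $T^\star$ remain to be obtained. Plants with natural friction are not reversible and would need a different argument.

\begin{thebibliography}{99}
\bibitem{wen} J.~T.-Y. Wen and K.~Kreutz-Delgado, ``The attitude control problem,'' \emph{IEEE Trans. Autom. Control}, vol.~36, no.~10, 1991.

\bibitem{liz} F.~Lizarralde and J.~T. Wen, ``Attitude control without angular velocity measurement: A passivity approach,'' \emph{IEEE Trans. Autom. Control}, vol.~41, no.~3, pp.~468--472, 1996.

\bibitem{cdc} A.~Moreschini, M.~Mattioni, S.~Monaco, and D.~Normand-Cyrot, ``Discrete port-controlled Hamiltonian dynamics and average passivation,'' in \emph{58th IEEE Conf. Decision and Control}, 2019, pp.~1430--1435.

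\bibitem{lcss} A.~Moreschini, M.~Mattioni, S.~Monaco, and D.~Normand-Cyrot, ``Stabilization of discrete port-Hamiltonian dynamics via interconnection and damping assignment,'' \emph{IEEE Control Syst. Lett.}, vol.~5, no.~1, pp.~103--108, 2021.

\bibitem{ortega} R.~Ortega, A.~van der Schaft, B.~Maschke, and G.~Escobar, ``Interconnection and damping assignment passivity-based control of port-controlled Hamiltonian systems,'' \emph{Automatica}, vol.~38, no.~4, pp.~585--596, 2002.

\bibitem{tac} S.~Monaco, D.~Normand-Cyrot, M.~Mattioni, and A.~Moreschini, ``Nonlinear Hamiltonian systems under sampling,'' \emph{IEEE Trans. Autom. Control}, 2022.

\bibitem{ebpbc} M.~Mattioni, A.~Moreschini, S.~Monaco, and D.~Normand-Cyrot, ``Discrete-time energy-balance passivity-based control,'' \emph{Automatica}, vol.~146, 110662, 2022.

\bibitem{borja} M.~Mattioni and P.~Borja, ``Digital passivity-based control of underactuated mechanical systems,'' \emph{Automatica}, vol.~173, 2025.

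\bibitem{src} M.~Mattioni, A.~Moreschini, S.~Monaco, and D.~Normand-Cyrot, ``Quaternion-based attitude stabilization via discrete-time IDA-PBC,'' \emph{IEEE Control Syst. Lett.}, vol.~6, pp.~2665--2670, 2022. Numbering refers to arXiv:2205.03086.

\bibitem{avg} S.~Monaco and D.~Normand-Cyrot, ``Nonlinear average passivity and stabilizing controllers in discrete time,'' \emph{Syst. Control Lett.}, vol.~60, no.~6, pp.~431--439, 2011.

\bibitem{pass} M.~Mattioni, A.~Moreschini, S.~Monaco, and D.~Normand-Cyrot, ``On feedback passivation under sampling,'' arXiv:2103.10078, 2021.

\bibitem{kot} P.~Kotyczka and T.~Thoma, ``Symplectic discrete-time energy-based control for nonlinear mechanical systems,'' arXiv:2104.14153, 2021.

\bibitem{lamb} J.~S.~W. Lamb and J.~A.~G. Roberts, ``Time-reversal symmetry in dynamical systems: A survey,'' \emph{Physica D}, vol.~112, pp.~1--39, 1998.

\bibitem{prosk} A.~V. Proskurnikov, ``Does sample-time emulation preserve exponential stability?'' in \emph{23rd ACM Int. Conf. Hybrid Systems: Computation and Control}, 2020, pp.~1--8.

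\bibitem{kp} S.~G. Krantz and H.~R. Parks, \emph{A Primer of Real Analytic Functions}, 2nd~ed. Birkh\"auser, 2002.
\end{thebibliography}

\end{document}
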